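# Q-LEARNING WITH A FIXED KERNEL: UNIVERSAL CONVERGENCE AND ITS EXACT PRICE

Claude

*Autonomous unpublished manuscript*

Q-learning on continuous state and action spaces is studied when each temporal difference is spread over the space by a kernel that never changes. For every discount factor, an explicit kernel is constructed under which the iterates converge almost surely and uniformly to the optimal Q-function, for every problem with continuous cost and weakly continuous transitions. For an $\alpha$-Hölder Q-function in dimension $D$, the error after $n$ steps of a polynomial stepsize schedule is $O((\log n)^{-\alpha/D})$. For discount factors near one, this rate is optimal: every positive semidefinite kernel that converges on all problems has geometrically decaying eigenvalues. For small discount factors, polynomial rates are attained.

## 1. INTRODUCTION

On a continuous space, the Q-learning algorithm of Watkins [22] must generalize from the points it visits to those it does not. Baker [2] and Borkar [7] arrange this by adding to the current estimate a kernel function centered at the visited point and multiplied by the temporal difference observed there. Their kernel shrinks to a Dirac mass as learning proceeds; see also Barty, Girardeau, Roy, and Strugarek [3]. If the kernel is positive semidefinite and is held fixed, the same iteration is ordinary Q-learning with linear function approximation, with possibly infinitely many features. We ask whether the shrinking is needed. Can one kernel, chosen before the problem is known, learn the exact Q-function of every problem? If so, how fast?

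Earlier work suggests a negative answer. Linear Q-learning can diverge even when its features represent every function (Baird [1]). Melo, Meyn, and Ribeiro [14] prove convergence under a condition that ties the sampling law to the greedy policies. Suitable exploration keeps the iterates bounded (Meyn [15]; Liu, Xie, and Zhang [12]), but it does not ensure a unique equilibrium (Mehta and Meyn [13]). Ghosh and Bellemare [9] point out that stability depends on the parametrization as well as on the span of the features, and they build stable features from the transition law. Among features chosen without knowledge of that law, state aggregation is the standard safe choice (Tsitsiklis and Van Roy [20]; Hutter, Yang-Zhao, and Majeed [11]). Its limit is biased, as are those of the averaging schemes of Gordon [10] and Wang [21]. Berthier, Kobeissi, and Bach [5] remove the bias with a fixed kernel, for on-policy evaluation.

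We show that a kernel of the desired kind does exist. It is a tile coding at all resolutions with geometrically decreasing weights, and it depends only on the discount factor and on a bound for the sampling density. No projection, regularization, or target network is used. It learns at a logarithmic rate. We then show that this slowness cannot be avoided when the discount factor is near one. Every kernel that converges on all problems must then have geometrically decaying eigenvalues, and none improves on our rate. Since methods that adapt their resolution to the desired accuracy have polynomial rates (Shah and Xie [19]), the logarithm is a cost of fixing the features.

Both results concern the number of modes that evolve on the same timescale. Our kernel has one mode per timescale. When the faster modes are at equilibrium, the remaining scalar motion is controlled by a convex combination of two aggregated Bellman operators, and is therefore stable. Separating rates in this manner goes back to the diagonal stabilization theorem of Fisher and Fuller [8] and to two-timescale stochastic approximation [6]. Here it is done for a nonlinear system, uniformly over infinitely many scales and over all problems. Conversely, if many modes share a timescale, we design transitions that connect them in series. Their phase lags add up and produce a growing oscillation.

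Section 2 states the results and constructs the kernels. Section 3 estimates the sampling noise, Section 4 treats the limiting ordinary differential equation (ODE), and Section 5 proves convergence. Section 6 gives a test for instability, which Section 7 uses to prove the converse. Section 8 lists what remains open.

## 2. THE LEARNING ALGORITHM

Let $S=[0,1]^d$, $d\ge1$. Let $U$ be either $[0,1]^{d'}$ or a finite set of reals, in which case $d'=0$. Put $\mathcal Z=S\times U$ and $D=d+d'$. We write $|I|$ for the uniform probability measure of $I\subset\mathcal Z$. The symbol $\|\cdot\|$ denotes the sup norm of a function or the norm of a vector in $\ell^2$. Constants $c,C>0$ may change from line to line.

Fix a discount factor $\beta\in(0,1)$. A *problem* consists of a cost $k\in C(\mathcal Z)$ and a weakly continuous transition law $p(z,dx)$ from $\mathcal Z$ to $S$. Deterministic dynamics are allowed. Define

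$$Mf(x)=\inf_u f(x,u),\qquad Tf(z)=k(z)+\beta\int Mf(x)\,p(z,dx).$$

For bounded Borel $f$, the function $Mf$ is universally measurable, which suffices below. The map $T$ is a $\beta$-contraction, and its fixed point $Q^*\in C(\mathcal Z)$ is the optimal Q-function.

By a *kernel* we mean $g(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi:\mathcal Z\to\ell^2$ is bounded, Borel, and continuous at almost every point. Every continuous positive semidefinite function has this form. Given state–action pairs $W_n$ and successor states $Y_n$, the algorithm is

$$Q^{n+1}=Q^n+a(n)\,\delta_n\,g(\cdot,W_n),\qquad \delta_n=k(W_n)+\beta MQ^n(Y_n)-Q^n(W_n),\tag{1}$$

with $Q^0=0$. Equivalently, $Q^n=\langle\theta_n,\phi\rangle$ with $\theta_{n+1}=\theta_n+a(n)\delta_n\phi(W_n)$. The stepsizes $a(n)\in(0,1]$ are nonincreasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Put $t(n)=\sum_{i<n}a(i)$.

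Let $\mathcal F_n=\sigma(W_0,Y_0,\dots,W_{n-1},Y_{n-1},W_n)$. Given $\mathcal F_n$, the state $Y_n$ has law $p(W_n,\cdot)$. For $B\ge1$, we call the sampling *$B$-fair* if $\{W_n\}$ is a time-homogeneous, uniformly ergodic Markov chain with respect to $\{\mathcal F_n\}$ whose invariant law $\mu$ has a density with values in $[B^{-1},B]$. This covers a single trajectory $W_{n+1}=(Y_n,Z_{n+1})$ under a sufficiently exploring stationary randomized control $\{Z_n\}$. It also covers *independent sampling*, in which a simulator draws each $W_n$ from $\mu$ independently of the past.

We call $g$ *safe* for $(\beta,\mu)$ if, under independent sampling from $\mu$, $\|Q^n-Q^*\|\to0$ a.s. for every problem.

**THEOREM 2.1:** *Let $B\ge1$.*

*(a) For every $\beta\in(0,1)$ there is a kernel, depending only on $\beta$, $B$, and $\mathcal Z$, such that $\|Q^n-Q^*\|\to0$ a.s. for every problem and every $B$-fair sampling. If $Q^*$ is $\alpha$-Hölder, $0<\alpha\le1$, then*

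$$\|Q^n-Q^*\|=O\big((\log t(n))^{-\alpha/D}\big)\quad a.s.$$

*(b) If $\beta<1/3$, the kernel in (a) can be chosen so that this rate improves to $O(t(n)^{-c})$, where $c>0$ depends only on $\alpha$, $\beta$, $B$, and $D$.*

*(c) Let $\beta\ge0.9999$, let $\mu$ have a density with values in $[B^{-1},B]$, and let $g$ be any kernel that is safe for $(\beta,\mu)$. Then its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ on $L_2(\mu)$ satisfy $\lambda_j\le Ce^{-cj}$. Moreover, for each $\alpha\in(0,1)$ there is a problem with $\alpha$-Hölder $Q^*$ for which, under independent sampling,*

$$\liminf_{n\to\infty}\,(\log t(n))^{\alpha/D}\,\|Q^n-Q^*\|_{L_2(\mu)}>0\quad a.s.$$

For $a(n)=(n+1)^{-\kappa}$ with $1/2<\kappa<1$, $\log t(n)$ is of order $\log n$.

We now construct the kernels for (a) and (b). Form successively finer partitions $\mathcal P_1=\{\mathcal Z\},\mathcal P_2,\dots$ as follows. If $U$ is finite, the first stages detach the sets $S\times\{u\}$ one at a time. From then on all cells are boxes, and a box is split by halving a longest side.

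- In the *serial* scheme, used for (a), each stage splits one box of largest volume.
- In the *parallel* scheme, used for (b), each stage splits every box.

The cells of $\mathcal P_j$ have diameter $O(j^{-1/D})$ in the first case and $O(2^{-j/D})$ in the second.

Let $\mathcal I_1=\{\mathcal Z\}$. For $j\ge2$, label the two parts of each cell split in forming $\mathcal P_j$ as $I$ and $I'$, with $|I|\le|I'|$, and let $\mathcal I_j$ be the collection of the parts $I$. Then $|I|\ge c2^{-j}$ for $I\in\mathcal I_j$. Set

$$g(z,z')=\sum_{j\ge1}\gamma_j\sum_{I\in\mathcal I_j}\frac{1_I(z)1_I(z')}{|I|},\qquad\gamma_j=\rho^j.\tag{2}$$

The number $\rho\le3^{-4}$ will be fixed in Lemma 4.2. This is a kernel in our sense, with features $(\gamma_j/|I|)^{1/2}1_I$.

Let $V_j$ be the space of functions constant on the cells of $\mathcal P_j$, with $V_0=\{0\}$. Let $\mathcal B\supset C(\mathcal Z)$ be the uniform closure of $\bigcup_jV_j$. We have $V_j=V_{j-1}\oplus V_j'$, where $V_j'=\operatorname{span}\{1_I:I\in\mathcal I_j\}$. The corresponding projection $\partial_j:V_j\to V_j'$ is the identity for $j=1$, and for $j\ge2$ it is

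$$\partial_jv=\sum_{I\in\mathcal I_j}(v|_I-v|_{I'})1_I.$$

Its norm is at most 2. Finally, define $F_j:\mathcal B\to V_j'$ by

$$F_j(f)=\sum_{I\in\mathcal I_j}\frac{1_I}{|I|}\int_I(Tf-f)\,d\mu.$$

Each $F_j$ is Lipschitz with constant $2B$. Sections 3–5 concern the kernel (2), with $\beta<1/3$ in the parallel case.

## 3. THE SAMPLING PROCESS

Interpolate the iterates linearly, so that $Q(t(n))=Q^n$. By (1) and (2), $Q(t)=\sum_jq_j(t)$ with $q_j(t)\in V_j'$. Using right derivatives, define the noise $\xi_j(t)\in V_j'$ by

$$\dot q_j(t)=\gamma_j\big(F_j(Q(t))+\xi_j(t)\big).\tag{3}$$

For a sequence $\xi=(\xi_j)$, put $|\xi|_*=\sup_j\gamma_j^{1/4}\|\xi_j\|$. Let

$$G(t)=1+\sup_{s\le t}\|Q(s)\|,\qquad\zeta(t)=\int_0^te^{-(t-s)}\xi(s)\,ds.$$

The next lemma uses the Poisson equation method of [4].

**LEMMA 3.1:** *There is an a.s. finite random variable $K$ such that $|\zeta(t)|_*\le KG(t)(1+t)^{-2/5}$ for all $t\ge0$.*

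PROOF: Since $a(n)t(n)\le\sum_ia(i)^2$, we have $a(n)\le C/(1+t(n))$. Since $g$ is bounded, $\|\dot Q\|\le CG$, and hence $G(t+1)\le CG(t)$.

Let $\Phi(z)$ be the vector with coordinates $\gamma_j^{1/4}1_I(z)/|I|$, for $j\ge1$ and $I\in\mathcal I_j$. It is bounded in $\ell^2$ because $\gamma_j^{1/4}\le3^{-j}$. Put $H_f=(Tf-f)\Phi$. The numbers $\gamma_j^{1/4}\xi_j(t(n))|_I$ are the coordinates of

$$\eta_n=\delta_n\Phi(W_n)-\int H_{Q^n}\,d\mu.$$

Let $P$ be the transition operator of $\{W_n\}$, and put $\hat H_f=\sum_{m\ge0}(P^mH_f-\int H_f\,d\mu)$. By uniform ergodicity,

$$\|\hat H_f(z)\|\le C(1+\|f\|),\qquad\|\hat H_f(z)-\hat H_{f'}(z)\|\le C\|f-f'\|.$$

Moreover,

$$\eta_n=\big[\delta_n\Phi(W_n)-H_{Q^n}(W_n)+\hat H_{Q^n}(W_{n+1})-P\hat H_{Q^n}(W_n)\big]+\big[\hat H_{Q^n}(W_n)-\hat H_{Q^n}(W_{n+1})\big].$$

For $l\ge1$, consider the window of indices with $l\le t(n)<l+1$, and let $m$ be its first index. Over this window, $\sum a(n)^2\le C/l$. Summation by parts shows that the second bracket contributes at most $CG(t(m))/l$ to any partial sum of $a(n)\eta_n$ within the window.

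The first bracket is a martingale difference bounded by $CG(t(m))$, and $G(t(m))$ is $\mathcal F_m$-measurable. By Pinelis [17, Thm. 3.5], a Hilbert space martingale that starts at zero and has increments bounded by constants $b_n$ ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum b_n^2))$. The contribution of the first bracket therefore exceeds $G(t(m))l^{-2/5}$ with probability at most $2\exp(-cl^{1/5})$. These probabilities are summable.

On $[t(n),t(n+1))$ we have $|\xi(t)|_*\le CG(t)$ and $|\xi(t)-\xi(t(n))|_*\le Ca(n)G(t)$. The Borel–Cantelli lemma thus gives an a.s. finite $K'$ with

$$\Big|\int_s^{s'}\xi(t)\,dt\Big|_*\le K'G(s)(1+s)^{-2/5},\qquad0\le s\le s'\le s+1.$$

Split the integral defining $\zeta$ into intervals of length at most one, integrate by parts on each, and sum. ■

## 4. AN ASSOCIATED ODE

Let $\Pi_j$ be conditional expectation under $\mu$ given $\mathcal P_j$, with $\Pi_0=0$. For $f\in\mathcal B$, let $\Psi_jf$ be the fixed point of the contraction $h\mapsto f-\Pi_jf+\Pi_jTh$. It is the unique $h\in f+V_j$ with $\Pi_j(Th-h)=0$. In other words, it is the equilibrium of the first $j$ components when the others are frozen.

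The map $\Psi_j$ is Lipschitz with constant $L=2/(1-\beta)$ and is constant on cosets of $V_j$. Also,

$$\Psi_0f=f,\qquad\Psi_jQ^*=Q^*,\qquad\Psi_{j-1}\Psi_j=\Psi_j,\qquad F_j(\Psi_jf)=0.$$

Define the *defect* at level $j$ by

$$\Delta_j(f)=\partial_j(f-\Psi_jf)\in V_j'.$$

It is Lipschitz in $f$ with constant $2(1+L)$. The point of the next lemma is that its constants do not depend on $j$ or on the problem.

**LEMMA 4.1:** *We have $\|\Psi_{j-1}f-\Psi_jf\|\le L\|\Delta_j(f)\|$. Furthermore, there is $c_0=c_0(\beta,B)>0$ such that, on any $I\in\mathcal I_j$ where $|\Delta_j(f)|=\|\Delta_j(f)\|$,*

$$\operatorname{sgn}(\Delta_j(f))\,F_j(\Psi_{j-1}f)\le-c_0\|\Delta_j(f)\|.\tag{4}$$

PROOF: Put $h=\Psi_{j-1}f-\Psi_jf\in V_j$ and $\tau=T\Psi_{j-1}f-T\Psi_jf$. Let $v=\Delta_j(f)$ and $w=\partial_j\Pi_j\tau$. Then

$$\partial_jh=v,\qquad\Pi_{j-1}h=\Pi_{j-1}\tau,\qquad\|\tau\|\le\beta\|h\|.$$

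Since $\|h-\Pi_{j-1}h\|\le\|v\|$, we obtain $\|h\|\le\|v\|/(1-\beta)$. This proves the first claim.

For $j\ge2$, the function $\tau-h$ has zero $\mu$-mean on $I\cup I'$. Hence

$$F_j(\Psi_{j-1}f)|_I=\frac1{|I|}\int_I(\tau-h)\,d\mu=m_I\,(w|_I-v|_I),\qquad m_I=\frac{\mu(I)\mu(I')}{|I|\,\mu(I\cup I')}\ge\frac1{2B}.$$

For $j=1$ the same formula holds with $m_I=1$. It remains to bound $w|_I/v|_I$ above by a constant less than one, when $v\ne0$.

In the parallel scheme, $\|w\|\le2\beta\|h\|\le2\beta\|v\|/(1-\beta)$. This suffices because $\beta<1/3$.

In the serial scheme, we may assume that $w|_I/v|_I>0$. Let $x$ be its reciprocal. Only one cell is split, so

$$h=(1-x)\Pi_{j-1}\tau+x\,\Pi_j\tau.$$

Indeed, both sides lie in $V_j$ and have the same images under $\Pi_{j-1}$ and $\partial_j$. Taking norms gives $1\le\beta(|1-x|+x)$. This forces $x>1$ and $1/x\le2\beta/(1+\beta)<1$. ■

Let $\omega_j$ be the largest oscillation of $Q^*$ on a cell of $\mathcal P_j$, and put $\omega_0=1+2\|Q^*\|$. For $t>0$, define

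$$\varepsilon(t)=\sup_{j\ge1}\ \omega_{j-1}\min\{1,(\gamma_jt)^{-1/12}\},\qquad b(t)=t^{-1/4}\varepsilon(t).$$

Since $\omega_j\downarrow0$, the function $\varepsilon$ is bounded and tends to zero. Directly from the definition,

$$\varepsilon(t)\ge(1+t)^{-1/12},\qquad b(t)\ge(1+t)^{-1/3},\qquad b(s)\le(t/s)^{1/3}b(t)\quad(s\le t).\tag{5}$$

**LEMMA 4.2:** *The following holds if $\rho$ is small enough in terms of $\beta$ and $B$. Let $f(t)=\sum_jf_j(t)$, where $f_j(t)\in V_j'$ solves*

$$\dot f_j=\gamma_j\big(F_j(f)+e_j\big),\qquad f_j(0)=0,\tag{6}$$

*and suppose that $\|f(t)\|$ and $|e(t)|_*$ are locally bounded. Then*

$$\|f(t)-Q^*\|\le C(1+E(t))\,\varepsilon(t),\qquad E(t)=\sup_{0<s\le t}\frac{|e(s)|_*}{b(s)}.$$

PROOF: In this proof, constants depend only on $\beta$ and $B$. Write $\Delta_j(t)=\Delta_j(f(t))$, $x_j=\gamma_j^{1/4}\|\Delta_j\|$, and $N=\sup_jx_j$. The function $N$ is locally bounded, since $\Delta_j(Q^*)=0$. Lemma 4.1 and telescoping give

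$$\|f-\Psi_jf\|\le L\sum_{i\le j}\|\Delta_i\|\le2L\gamma_j^{-1/4}N.\tag{7}$$

As $F_j(\Psi_jf)=0$, it follows that

$$\|\dot f_j\|\le C\gamma_j^{3/4}(N+|e|_*),\qquad\|F_j(f)-F_j(\Psi_{j-1}f)\|\le C\rho^{1/4}\gamma_j^{-1/4}N.\tag{8}$$

Because $\Psi_j$ is constant on cosets of $V_j$,

$$\Delta_j(t)=f_j(t)+\Delta_j\Big(\sum_{i>j}f_i(t)\Big).$$

By (8), the second term is locally Lipschitz in $t$, with speed at most $C\rho^{3/4}\gamma_j^{3/4}(N+|e|_*)$ a.e. Differentiate at a cell where $|\Delta_j|$ is largest and use (4), (6), and (8). For a.e. $t$,

$$\dot x_j\le-c_0\gamma_jx_j+C\gamma_j\big(\rho^{1/4}N+|e|_*\big).\tag{9}$$

This also holds at differentiability points where $x_j=0$, since $\dot x_j=0$ there.

Next, $\Psi_j0=\Psi_j\Pi_jQ^*$, so $\|\Psi_j0-Q^*\|\le L\omega_j$. Hence $x_j(0)\le C\gamma_j^{1/4}\omega_{j-1}$. The inequality $y^{1/4}e^{-c_0y}\le C\min\{1,y^{-1/12}\}$ then gives

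$$e^{-c_0\gamma_jt}x_j(0)\le Cb(t).$$

For every $\lambda>0$, Chebyshev's integral inequality for an increasing and a decreasing function gives

$$\int_0^t\lambda e^{-\lambda(t-s)}(t/s)^{1/3}\,ds\le\tfrac32.$$

Integrate (9) and use these two bounds together with (5). The finite quantity $\bar N(t)=\sup_{0<s\le t}N(s)/b(s)$ satisfies

$$\bar N(t)\le C_1\big(1+\rho^{1/4}\bar N(t)+E(t)\big),\qquad C_1=C_1(\beta,B).$$

Fix $\rho\le3^{-4}$ with $C_1\rho^{1/4}\le1/2$. Then $\bar N(t)\le C(1+E(t))$.

Let $J$ be the number of indices $j$ with $\gamma_jt\ge1$. By (7),

$$\|f(t)-\Psi_Jf(t)\|\le2Lt^{1/4}N(t)\le C(1+E(t))\varepsilon(t).$$

The remaining components have had little time to move. By (5) and (8),

$$\sum_{j>J}\|f_j(t)\|\le C(1+E(t))\varepsilon(t)\sum_{j>J}(\gamma_jt)^{3/4}\le C(1+E(t))\varepsilon(t).$$

Finally, $\Psi_Jf=\Psi_J(\Pi_JQ^*+\sum_{j>J}f_j)$, so

$$\|\Psi_Jf(t)-Q^*\|\le L\Big(\omega_J+\sum_{j>J}\|f_j(t)\|\Big).$$

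Since $\gamma_{J+1}t<1$, we have $\omega_J\le\varepsilon(t)$. Combining the last three displays proves the lemma. ■

## 5. CONVERGENCE OF THE ALGORITHM

PROOF OF THEOREM 2.1(a) AND (b): Fix a sample path on which Lemma 3.1 holds. Put $f_j=q_j-\gamma_j\zeta_j$ and $f=\sum_jf_j$. Then $\|f-Q\|\le|\zeta|_*$. Since $\dot\zeta=\xi-\zeta$, equation (3) becomes (6) with

$$e_j=\zeta_j+F_j(Q)-F_j(f),\qquad|e|_*\le C|\zeta|_*.$$

Lemmas 3.1 and 4.2, together with (5), give a finite $K''$ such that

$$\|Q(t)-Q^*\|\le K''\Big(1+\sup_{s\le t}G(s)(1+s)^{-1/15}\Big)\varepsilon(t).\tag{10}$$

Choose $t_0$ with $K''\omega_0(1+t_0)^{-1/15}\le1/2$. Since $\varepsilon\le\omega_0$, (10) implies

$$G(t)\le1+\|Q^*\|+K''\omega_0(1+G(t_0))+\tfrac12G(t)$$

for every $t$. Thus $G$ is bounded, and (10) gives $\|Q(t)-Q^*\|=O(\varepsilon(t))\to0$.

Now let $Q^*$ be $\alpha$-Hölder. In the serial scheme, $\omega_{j-1}\le Cj^{-\alpha/D}$. Indices with $\gamma_j\ge t^{-1/2}$ contribute $O(t^{-1/24})$ to $\varepsilon(t)$, and all other indices satisfy $j\ge c\log t$. Hence $\varepsilon(t)=O((\log t)^{-\alpha/D})$.

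In the parallel scheme, $\omega_{j-1}\le C2^{-j\alpha/D}\le C\gamma_j^c$ for some $c\in(0,1/12]$. Hence $\varepsilon(t)=O(t^{-c})$. ■

## 6. INSTABILITY OF ITERATES

From now on, $g$ is an arbitrary kernel, and sampling is independent from a law $\mu$ with density in $[B^{-1},B]$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L_2(\mu)$ and $L_\infty(\mu)$. Let $A$ be the integral operator of $g$ on $L_2(\mu)$, and let $\Gamma=\int\phi\otimes\phi\,d\mu$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $\operatorname{Re}s>0$, put

$$r_s(z,z')=\langle\phi(z),(s+\Gamma)^{-1}\phi(z')\rangle,\qquad R_sy(z)=\int r_s(z,z')y(z')\,\mu(dz').$$

The function $r_s$ is bounded and symmetric. On $L_2(\mu)$ we have $R_s=A(s+A)^{-1}$, which has norm at most one.

Let $\mathcal H=\{\langle\theta,\phi\rangle:\theta\in\ell^2\}$. For $h=\langle\theta,\phi\rangle$, we have $h-R_sh=\langle s(s+\Gamma)^{-1}\theta,\phi\rangle$. As $s\to0$, the vector $s(s+\Gamma)^{-1}\theta$ converges to an element of $\ker\Gamma$, and such an element is orthogonal to $\phi(z)$ for a.e. $z$. Therefore

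$$\|R_sh-h\|_\infty\to0\qquad(h\in\mathcal H,\ s\to0,\ \operatorname{Re}s>0).\tag{11}$$

The next lemma belongs to the family of results on avoidance of unstable equilibria, such as that of Pemantle [16]. Our iteration is nonsmooth and infinite dimensional, so we give a direct proof by coupling.

**LEMMA 6.1:** *Let $\operatorname{Re}s>0$, let $y:\mathcal Z\to\mathbb C$ be bounded and Borel, and let $z_0,\dots,z_m$ be continuity points of $\phi$. Suppose that the numbers $w_l=\beta R_sy(z_l)$ are not all zero and that their convex hull contains every value of $y$. Then there is a problem, with smooth cost and smooth transition density, for which the event $\|Q^n-Q^*\|\to0$ has probability zero.*

PROOF: *Step 1: An expanding cone.* Write $y=\sum_lw_l\pi_l$, with Borel $\pi_l\ge0$ summing to one. Define a compact operator on $\ell^2$ by

$$\mathcal J\theta=\int\phi(z)\Big(\beta\sum_l\pi_l(z)\langle\theta,\phi(z_l)\rangle-\langle\theta,\phi(z)\rangle\Big)\mu(dz).$$

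The complex vector $\theta=(s+\Gamma)^{-1}\int y\phi\,d\mu$ satisfies $\langle\theta,\phi\rangle=R_sy$. It is therefore nonzero, and $\mathcal J\theta=\int y\phi\,d\mu-\Gamma\theta=s\theta$.

Choose $\sigma\in(0,\operatorname{Re}s)$ that is not the real part of an eigenvalue. Split $\ell^2=H_+\oplus H_-$ into the invariant subspaces for the parts of the spectrum to the right and left of $\sigma$. For some $\tau$ and all $t\ge\tau$, the operator $e^{t\mathcal J}$ multiplies norms by at least $4e^{\sigma t}$ on $H_+$ and by at most $e^{\sigma t}$ on $H_-$.

The $H_+$-component of $\phi$ is not a.e. zero, for otherwise the range of $\mathcal J$ would lie in $H_-$. So there is $K\ge1$ such that the cone

$$\mathcal K=\{v\ne0:\|v_-\|\le K\|v_+\|\}$$

contains $\phi(z)$ on a set of positive measure. For some $\eta_0>0$ and all $t\in[\tau,\tau+1]$,

$$v\in\mathcal K,\quad\|v'-e^{t\mathcal J}v\|\le\eta_0\|v\|\quad\Longrightarrow\quad v'\in\mathcal K,\quad\|v'_+\|\ge2\|v_+\|.\tag{12}$$

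*Step 2: The problem.* Let $\eta>0$, to be fixed in Step 3, and write $z_l=(x_l,u_l)$. Choose disjoint closed balls $O_l\subset S$ near $x_l$, and neighborhoods $U_l$ of $u_l$, such that $\phi$ is within $\eta$ of $\phi(z_l)$ on $O_l\times U_l$. Let $h_l$ be a smooth probability density supported in $O_l$. Let $\{\tilde\pi_l\}$ be a smooth partition of unity with $\sum_l\int|\tilde\pi_l-\pi_l|\,d\mu\le\eta$. Put

$$p(z,dx)=\sum_l\tilde\pi_l(z)h_l(x)\,dx.$$

Choose a smooth $Q^*$ equal to $x^{(1)}+|u-u_l|^2$ on each $O_l\times U$, where $x^{(1)}$ is the first coordinate of $x$. It is the optimal Q-function for the smooth cost $k=Q^*-\beta\int MQ^*(x)\,p(\cdot,dx)$.

Call $\theta$ *good* if $\|\langle\theta,\phi\rangle-Q^*\|\le\kappa$. Take $\kappa>0$ so small that, for good $\theta$ and $x\in O_l$, the infimum over actions may be restricted to $U_l$. For good $\theta,\theta'$, the two infima then differ by $\langle\theta-\theta',\phi(z_l)\rangle$, up to an error of at most $\eta\|\theta-\theta'\|$. The mean field $F(\theta)=E[\delta_n\phi(W_n)\mid\theta_n=\theta]$ therefore satisfies

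$$\|F(\theta)-F(\theta')-\mathcal J(\theta-\theta')\|\le C\eta\|\theta-\theta'\|\tag{13}$$

for good $\theta,\theta'$. Here and in Step 3, $C$ depends only on $\tau$ and $\sup_z\|\phi(z)\|$.

*Step 3: Two runs.* Consider two runs that use the same samples from time $n+1$ onward. Let $v_i$ be the difference of their parameters, and suppose that $v_{n+1}\in\mathcal K$. We always have $\|v_{i+1}-v_i\|\le Ca(i)\|v_i\|$.

Divide the indices from $n+1$ onward into consecutive windows $[i,i']$ with $t(i')-t(i)\in[\tau,\tau+1]$. By Doob's inequality, the martingale part of $v$ within such a window exceeds $\eta\|v_i\|$ with conditional probability at most $C\eta^{-2}\sum_{i\le j<i'}a(j)^2$. If it does not, and both runs are good throughout the window, then (13) and the Gronwall inequality give

$$\|v_{i'}-e^{(t(i')-t(i))\mathcal J}v_i\|\le C(\eta+a(i))\|v_i\|.$$

Fix $\eta$ with $C\eta\le\eta_0/2$. For large $n$, the martingale bounds hold in all windows with conditional probability at least $1/2$. On this event the runs cannot both stay good forever. If they did, (12) would make $v_i$ grow exponentially in $t(i)$. But a good run has bounded temporal differences, so its parameter grows at most linearly in $t(i)$.

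*Step 4: Resampling.* Let $\mathcal G_n=\sigma(W_i,Y_i:i<n)$. Form a second run by replacing $Y_n$ with a copy $Y_n'$, conditionally independent given $W_n$, and keeping all other samples. Then

$$v_{n+1}=a(n)\beta\big(MQ^n(Y_n)-MQ^n(Y_n'))\,\phi(W_n).$$

Consider the event that $\phi(W_n)\in\mathcal K$ and that the first coordinates of $Y_n,Y_n'$ differ by more than $2\kappa$. It is independent of $\mathcal G_n$. After decreasing $\kappa$ if necessary, it has a probability $c>0$ that does not depend on $n$. On this event, $v_{n+1}\in\mathcal K$ whenever $\theta_n$ is good.

The two runs have the same law given $\mathcal G_n$. By Step 3, for all large $n$, the original run is good at all times $i\ge n$ with conditional probability at most $1-c/4$. By Lévy's zero–one law, the event that it is good from any given time onward has probability zero. ■

The test already excludes standard kernels at moderate discount factors.

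**COROLLARY 6.1:** *Let $\mathcal Z=[0,1]^D$, let $\mu$ be Lebesgue measure, and let $g(z,z')=g_0(z-z')$ be a Matérn kernel, with $\hat g_0(\xi)=(1+|\epsilon\xi|^2)^{-\nu}$, $\nu>D/2$. If $\beta>\sqrt3/2$, then $g$ is not safe, whatever the bandwidth $\epsilon>0$.*

PROOF: Take a smooth complex $\chi$ supported in the interior of $\mathcal Z$, with $|\chi|\le1$, that equals each $m$th root of unity on some open set. Its real and imaginary parts belong to $\mathcal H$. Put $v=\chi\cos(\omega z^{(1)})$ and $\lambda=\hat g_0(\omega,0,\dots,0)$. As $\omega\to\infty$, we have $\lambda\to0$, and dominated convergence in Fourier space gives $\|Av/\lambda-v\|\to0$.

Fix $\sigma$ with $\operatorname{Re}\sigma>0$, let $s=\lambda\sigma$, and put

$$y=\sqrt{2/3}\,\chi+\frac{i}{\sqrt3}\cdot\frac{(s+A)v}{s+\lambda}.$$

Then $\|y\|\le1+o(1)$. By (11), uniformly on $\mathcal Z$,

$$R_sy=\chi\Big(\sqrt{2/3}+\frac{i\cos(\omega z^{(1)})}{\sqrt3\,(1+\sigma)}\Big)+o(1).$$

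Where the cosine equals one, the modulus of the bracket tends to $2/\sqrt3$ as $\sigma\to i/\sqrt2$. Thus, for $\sigma$ near $i/\sqrt2$ and large $m$ and $\omega$, some $m$ values of $\beta R_sy$ span a polygon containing the range of $y$. Apply Lemma 6.1. ■

## 7. THE SPECTRUM OF A SAFE KERNEL

Throughout this section, $\beta\ge0.9999$ and $g$ is safe for $(\beta,\mu)$. Every $f\in C(\mathcal Z)$ is the optimal Q-function of some problem: take uniform transitions and $k=f-\beta\int Mf(x)\,dx$. Since $Q^n\in\mathcal H$, safety implies that every continuous function is a uniform limit of elements of $\mathcal H$.

Fix $\vartheta\in(0,\pi/2)$ with $\sin\vartheta=0.9998$. Then $\cos\vartheta<0.02$.

**LEMMA 7.1:** *There is $\Lambda<\infty$ such that $R_s$ has norm at most $\Lambda$ on $L_\infty(\mu)$ for all small $s$ with $\arg s=\vartheta$. As $s\to0$ along this ray, $\|R_sf-f\|_\infty\to0$ for every $f\in C(\mathcal Z)$.*

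PROOF: First let $s>0$ be real. Write $\operatorname{osc}f$ for the diameter of the essential range of $f$. We claim that

$$\limsup_{s\downarrow0}\ \sup\{\operatorname{osc}R_sf:\ f\text{ real},\ \|f\|\le1\}\le2/\beta.\tag{14}$$

Otherwise there are $\eta>0$ and arbitrarily small $s$ for which some such $f$ has $\operatorname{osc}R_sf=2(1+\eta)/\beta$. Let $m$ be the midpoint between the essential extrema of $R_sf$. Since $\|R_sf\|_2\le1$, the number $m$ is bounded independently of $s$. So is $m'=\beta m/(1-\beta)$, which satisfies $\beta(m+m')=m'$.

Choose $h\in\mathcal H$, independently of $s$, with $|m'|\,\|h-1\|\le\eta/4$. Then $y=f+m'h$ stays within $1+\eta/4$ of $m'$. For small $s$, (11) gives $|m'|\,\|R_sh-1\|_\infty\le\eta/2$. Hence $\beta R_sy$ has essential supremum at least $m'+1+\eta/2$ and essential infimum at most $m'-1-\eta/2$. Lemma 6.1 applies with two points, contradicting safety. This proves (14).

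Since $\|f\|_\infty\le\operatorname{osc}f+\|f\|_2$, the operators $R_s$ are uniformly bounded on $L_\infty(\mu)$ for small real $s$. By (11) and density, $R_sf\to f$ for continuous $f$, including $f=1$.

For complex $f$, apply (14) to each $\operatorname{Re}(e^{i\psi}f)$ after subtracting the midpoint of its essential extrema. This gives

$$\operatorname{osc}R_sf\le(\beta^{-1}+o(1))\operatorname{osc}f+2\|R_s1-1\|_\infty\|f\|_\infty.$$

Thus $R_s$ has norm at most $\beta^{-1}+o(1)$ for the equivalent norm $\operatorname{osc}f+\|f\|_2$.

Put $\tau=1-e^{-i\vartheta}\cos\vartheta$ and $s'=s/(1-\tau)$. Then $\arg s'=\vartheta$ and $|\tau|=\sin\vartheta<\beta$. The identity

$$1-R_{s'}=(1-\tau R_s)^{-1}(1-R_s)$$

and the Neumann series prove both assertions. ■

From now on, $s$ is small and $\arg s=\vartheta$. By Lemma 7.1, $\int|r_s(z,\cdot)|\,d\mu\le\Lambda$ for a.e. $z$. Let $N(s)$ be the number of eigenvalues of $A$ in $[\,|s|,\,1.1|s|\,]$, counted with multiplicity, and put $b_s=-\operatorname{Im}r_s$.

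**LEMMA 7.2:** *Let $h\ge0$ be integrable, and suppose that $N(s)>2\cdot10^6\Lambda\int h\,d\mu$. Then, for all $z$ in a set of positive measure,*

$$\int_{\{|b_s(z,\cdot)|>h\}}|b_s(z,\cdot)|\,d\mu>0.486.$$

PROOF: An eigenvalue $x|s|$ of $A$, with $1\le x\le1.1$, gives the integral operator of $b_s$ the eigenvalue

$$\frac{\sin\vartheta}{x+x^{-1}+2\cos\vartheta}>0.487.$$

Suppose that the conclusion fails. Write $b_s=b'+b''$, where $b''$ is the restriction of $b_s$ to the set on which $|b_s(z,z')|>\max\{h(z),h(z')\}$. The function $b''$ is symmetric, and its absolute row integrals are at most $0.486$. By the Schur test, its operator norm on $L_2(\mu)$ is at most $0.486$. By the minimax principle, $b'$ has at least $N(s)$ eigenvalues above $10^{-3}$. Hence

$$10^{-6}N(s)\le\iint(b')^2\,d\mu\,d\mu\le\iint\big(h(z)+h(z')\big)|b_s(z,z')|\,d\mu\,d\mu\le2\Lambda\int h\,d\mu,$$

a contradiction. ■

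The next lemma describes what happens when many phase lags are connected in series.

**LEMMA 7.3:** *Let $x\in\mathbb C$ with $|\operatorname{Im}x|\ge0.24$. Define $y_0(x)=0$ and $y_{l+1}(x)=\beta-x+xy_l(x)$. Then $1$ is an interior point of the convex hull of $\{y_l(x):l\ge0\}$.*

PROOF: By conjugation, assume that $x=re^{i\psi}$ with $0<\psi<\pi$. We have $y_l(x)=(\beta-x)(1-x^l)/(1-x)$. So we must show that

$$w=-\frac{1-\beta}{\beta-x}$$

is interior to the convex hull of the powers of $x$. The origin is interior to this hull, because the arguments of the powers advance in steps smaller than $\pi$.

Take $\arg w\in(\pi,2\pi)$ and $n=\lfloor\arg w/\psi\rfloor$. The ray from the origin through $w$ meets the segment $[x^n,x^{n+1}]$. The line containing this segment has distance $r^n\operatorname{Im}x/|1-x|$ from the origin. Also,

$$|w|\,|1-x|\le(1-\beta)\Big(1+\frac{1-\beta}{0.24}\Big)<1.01\cdot10^{-4}.$$

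It therefore suffices to prove that $r^n\ge5\cdot10^{-4}$.

This is clear if $r\ge1$. Otherwise, use $\psi\ge\sin\psi\ge0.24/r$. If $\beta\le r<1$, then $n\le26$ and $r^n>0.99$. If $r<\beta$, then $\arg w<3\pi/2$, and

$$n\log\frac1r\le\frac{3\pi}{0.48}\,r\log\frac1r\le\frac{3\pi}{0.48\,e}<7.23.$$

Thus $r^n>7\cdot10^{-4}$. ■

**LEMMA 7.4:** *$N(s)$ remains bounded as $s\to0$.*

PROOF: Suppose that $N(s)\to\infty$ along a sequence $s\to0$. By Lemma 7.3 and compactness, there are $m$ and $r_0>0$ with the following property. Whenever $|x|\le\Lambda$ and $|\operatorname{Im}x|\ge0.24$, the convex hull of $y_0(x),\dots,y_m(x)$ contains the disk of radius $r_0$ about 1. We shall choose a small $\eta\in(0,10^{-4})$, then a large integer $n$, and finally $s$ far along the sequence.

*Step 1: Points with disjoint regions of influence.* Cut $\mathcal Z$ into 1000 equal slabs according to the first coordinate. For each slab $\nu$, fix a continuous $f_\nu:\mathcal Z\to[0,1]$ that equals 1 outside the slab and vanishes on a nonempty open set. By Lemma 7.1, we may assume that $\|R_sf-f\|_\infty\le\eta$ for $f=1$ and for each $f=f_\nu$.

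Write $m_z(E)=\int_E|r_s(z,\cdot)|\,d\mu$. Call $z$ *typical* if it is a continuity point of $\phi$, the preceding bounds hold at $z$, and $m_z(\mathcal Z)\le\Lambda$. Almost every point is typical. Choose typical points $o_\nu$ with $f_\nu(o_\nu)=0$.

Choose typical points $z_1,\dots,z_n$ successively, by applying Lemma 7.2 to

$$h_l=\frac{n\Lambda}{\eta}\Big(\sum_\nu|r_s(o_\nu,\cdot)|+\sum_{i<l}|r_s(z_i,\cdot)|\Big).$$

This is possible because the integrals of these functions are bounded independently of $s$. Put $E_l=\{|b_s(z_l,\cdot)|>h_l\}$. Since $\int_{E_l}h_l\,d\mu\le\Lambda$, each previously chosen point $z$, including each $o_\nu$, has $m_z(E_l)\le\eta/n$. Therefore the sets $E_l\setminus\bigcup_{i>l}E_i$ are disjoint, and the integral of $|b_s(z_l,\cdot)|$ over the $l$th one exceeds $0.486-\eta$.

Among the 999 slabs not containing $z_l$, let $\nu(l)$ be one that contributes least to this integral. Remove that slab from the $l$th set. Then keep only the part where $b_s(z_l,\cdot)$ has the sign that contributes more. Call the resulting set $E_l'$. The number $\kappa_l=\int_{E_l'}r_s(z_l,\cdot)\,d\mu$ satisfies

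$$|\kappa_l|\le\Lambda,\qquad|\operatorname{Im}\kappa_l|\ge\frac12\cdot\frac{998}{999}(0.486-\eta)>0.242.$$

*Step 2: Removing interference.* Join distinct indices $i,l$ by an edge if $m_{z_l}(E_i')>\eta$ or $m_{z_i}(E_l')>\eta$. Since the sets are disjoint, this graph has at most $n\Lambda/\eta$ edges. By Turán's theorem, it has an independent set of size at least $n/(1+2\Lambda/\eta)$.

If $n$ is large enough in terms of $m,\eta,\Lambda$, the pigeonhole principle gives $m$ indices in this set that have a common slab $\nu$ and whose numbers $\kappa_l$ are within $\eta$ of one another. Relabel them $1,\dots,m$. Put $f=f_\nu$, $z_0=o_\nu$, and $x=\beta\kappa_1$. Then $|x|\le\Lambda$ and $|\operatorname{Im}x|\ge0.24$. The function $f$ vanishes at $z_0$, and it equals 1 at $z_l$ and on $E_l'$ for $1\le l\le m$.

*Step 3: Closing the loop.* For $v=(v_0,\dots,v_m)\in\mathbb C^{m+1}$, put

$$y=f+v_0(1-f)+\sum_{l=1}^m(v_l-1)1_{E_l'}.$$

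Every value of $y$ lies in the convex hull of $1,v_0,\dots,v_m$. By Steps 1 and 2, the numbers $w_l=\beta R_sy(z_l)$ satisfy

$$w_0=\beta v_0+\epsilon_0(v),\qquad w_l=\beta-x+xv_l+\epsilon_l(v)\quad(1\le l\le m),$$

where each $\epsilon_l$ is an affine function whose coefficients are $O(m\eta)$. Impose the equations

$$v_0=w_0,\qquad v_l=w_{l-1}\quad(1\le l\le m).\tag{15}$$

Without the terms $\epsilon_l$, this is a triangular linear system with diagonal $(1-\beta,1,\dots,1)$ and bounded entries. Its solution has $w_l=y_l(x)$ for all $l$. Hence, if $\eta$ is small enough in terms of $\beta,m,\Lambda,r_0$, system (15) has a solution with $|w_l-y_l(x)|<r_0$ for all $l$.

The convex hull of $w_0,\dots,w_m$ then contains 1. By (15), it also contains every $v_l$, and hence every value of $y$. Lemma 6.1 now contradicts safety. ■

PROOF OF THEOREM 2.1(c): By Lemma 7.4, each interval $[\lambda,1.1\lambda]$ with $\lambda$ small contains a bounded number of eigenvalues. Thus $\lambda_j\le Ce^{-cj}$.

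Let $\mathcal E_m$ be the span of the first $m$ eigenfunctions. We construct an $\alpha$-Hölder function $f$ with

$$\operatorname{dist}_{L_2(\mu)}(f,\mathcal E_m)\ge cm^{-\alpha/D},\qquad m\ge1.\tag{16}$$

It suffices to do so for the equivalent $L_2$ norm of the uniform measure. Fix an even integer $K$ with $K^\alpha\ge3$, and put $m_l=K^{lD}/2$. The functions

$$\prod_{i=1}^D\sqrt2\cos(\pi n_iz^{(i)}),\qquad1\le n_i\le K^l,$$

form an orthonormal system with $2m_l$ elements. The squared norms of their projections on $\mathcal E_{m_l}$ sum to at most $m_l$. So one of them, say $e_l$, has distance at least $1/\sqrt2$ from $\mathcal E_{m_l}$.

Put $f=\sum_{l\ge1}\pm K^{-l\alpha}e_l$. By the triangle inequality, the signs can be chosen successively so that the $l$th partial sum has distance at least $K^{-l\alpha}/\sqrt2$ from $\mathcal E_{m_l}$. The rest of the series has norm at most $K^{-l\alpha}/2$. This proves (16) for $m=m_l$, and monotonicity extends it to all $m$. The functions $e_l$ are uniformly bounded and have Lipschitz constants $O(K^l)$. Since $\alpha<1$, the sum $f$ is $\alpha$-Hölder.

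Take a problem with $Q^*=f$. By safety, the sequence $\delta_n$ is a.s. bounded, so $\|\theta_n\|=O(t(n))$. The map $\theta\mapsto\langle\theta,\phi\rangle\in L_2(\mu)$ has singular values $\sqrt{\lambda_j}$, and therefore

$$\operatorname{dist}_{L_2(\mu)}(Q^n,\mathcal E_m)\le\sqrt{\lambda_{m+1}}\,\|\theta_n\|.$$

For $m=\lceil C'\log t(n)\rceil$ with $C'$ large, this is $O(1/t(n))$. Together with (16), it gives

$$\|Q^n-Q^*\|_2\ge c(\log t(n))^{-\alpha/D}-O(1/t(n))\quad\text{a.s.}\qquad■$$

## 8. CONCLUDING REMARKS

A fixed kernel can make Q-learning converge to the exact Q-function on every problem. For long horizons, Theorem 2.1 determines the best Hölder rate compatible with this guarantee. Several questions remain.

1. Polynomial rates are possible for $\beta<1/3$ and impossible for $\beta\ge0.9999$. Neither constant has been optimized, and the location of the transition is open.
2. The converse concerns independent sampling, as from a simulator. It does not exclude faster kernels if convergence is required only along single trajectories with a prescribed density bound.
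3. Our fairness condition requires a stationary exploration rule, whereas that of [7] also admits history-dependent controls. The equilibria $\Psi_jf$ then move with the control, and a further argument would be needed.
4. The kernel (2) is discontinuous and depends on $\beta$ and $B$. We have not determined whether a continuous kernel can attain the same rate, or whether this dependence can be removed.
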